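\documentclass[a4paper,12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pG}{\mathsf{G}}
\newcommand{\pA}{\mathsf{A}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\step}{step}
\DeclareMathOperator*{\minimize}{minimize}

\title{\bfseries Communication lower bounds for generalized optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

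\begin{document}
\maketitle

\begin{abstract}
The implicit augmented Lagrangian method treats a nonconvex composition $g\circ c$ by passing vectors between a proximal oracle for $g$ and a matrix-free oracle for $c$.
We ask how much could be gained with other oracles, however powerful.
For linear $c$ with bounded norm, and with $g$ initially within a bounded gap of its infimum, the method reaches an $\eps$-KKT point after $O(\eps^{-4})$ exchanges, or $O(\eps^{-3})$ if $g$ is $1$-Lipschitz.
We show that these orders are optimal even when $g$ and $c$ are held by two parties with unlimited computing power who exchange arbitrary bit strings.
In dimension $n$ above a polynomial in $1/\eps$, a randomized protocol that saves more than a constant factor in the number of exchanges must transmit, in the worst case, $\eps^{O(1)}n^2$ bits.
For fixed $\eps$, this is the order needed to send the whole Jacobian.
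In exact arithmetic, the same orders bound from below the number of Jacobian-vector products, even if $g$ is known in full.
The hard functions $g$ are nonseparable and depend on $\eps$.
Their approximate stationary points encode runs of an error-tolerant search.
\end{abstract}

\noindent\textbf{AMS subject classifications.} 90C26, 90C60, 65K05, 68Q11

\section{Introduction}\label{sec:intro}

Splitting methods solve a problem by working on its parts one at a time.
We study the limits of this principle for generalized programs
\begin{equation}\tag{P}\label{eq:P}
\minimize_{x\in\R^n}\quad f(x)+g(c(x)),
\end{equation}
with smooth $f$ and $c\colon\R^n\to\R^m$ and a lower semicontinuous (lsc), possibly nonconvex $g$.
De~Marchi \cite{DM} developed an implicit augmented Lagrangian (AL) method for \eqref{eq:P}, together with an inner solver and a concept, $\Upsilon$-stationarity, that describes the output of this solver.
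The guarantees in \cite{DM} are qualitative.
The method is deliberately matrix-free: it sees $g$ through proximal points, and $c$ through values and transposed Jacobian-vector products.

One may hope to do better with more access to the data.
The function $g$ is usually written down by the modeler, so a solver could exploit all of its structure.
If $c$ is linear, one could also solve linear systems, as alternating direction methods do, or build preconditioners.
A lower bound for a prescribed list of oracles does not exclude such improvements.
We therefore leave the oracles unspecified and count only what passes between the two sides.

The obstruction already appears in the following special case of \cite[Assumption~1]{DM}, which is in force throughout.

\begin{assum}\label{ass}
In \eqref{eq:P},
\begin{enumerate}[label=(\roman*),nosep]
\item $f=0$ and $c(x)=Ax$, where $A\in\R^{m\times n}$ and $\|A\|\le1$;
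\item $g\colon\R^m\to\R\cup\{\infty\}$ is lsc and finite at $0$, with $g(0)-\inf g\le1$.
\end{enumerate}
\end{assum}

\paragraph{Outline}
Sections~\ref{sec:related} and~\ref{sec:contrib} describe earlier work and our results.
Section~\ref{sec:fund} fixes the solution concepts and the computational models, and Section~\ref{sec:upper} gives upper bounds.
A discrete search problem is analyzed in Section~\ref{sec:path} and embedded into \eqref{eq:P} in Section~\ref{sec:hard}.
The main theorem follows in Section~\ref{sec:main}, and open questions in Section~\ref{sec:concl}.

\subsection{Related Work}\label{sec:related}

AL methods for fully nonconvex composite problems are analyzed in \cite{DJKM,DM,DMM}.
The implicit AL function is built on the Moreau envelope of $g$, which satisfies a descent inequality despite being nonsmooth \cite{LPT,ACPT}.
B\"ohm and Wright \cite{BW} used this envelope to obtain an $O(\eps^{-3})$ bound for a weakly convex Lipschitz function composed with a linear map.
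Our upper bounds are routine variants of these arguments and serve as a benchmark.

Lower bounds for stationary points are available for smooth functions \cite{CDHS}, for nonsmooth functions with subgradient oracles \cite{LP,Kor}, and for nonconvex-concave minimax problems \cite{WGY,PZL}.
Closer to \eqref{eq:P}, Liu, Lin and Xu \cite{LLX} treat two classes of first-order methods for affinely constrained problems with a convex nonsmooth term, and \cite{LDHC} gives bounds for a parametrized linearized AL scheme.
For $f+g$ with convex $g$, it is shown in \cite{Barrier} that deterministic methods need $\Omega(\eps^{-2})$ calls to either oracle, even if the other is free.
In each of these results the oracle being counted is prescribed.

Communication in convex optimization has been studied since \cite{TL}; see \cite{AS} for bounds on the number of rounds.
Closest to our model is the work of Babichenko, Dobzinski and Nisan \cite{BDN}, who bound the communication needed to find a local maximum of a sum of two functions on a graph.
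In our setting one party holds only a linear map, the solution concept tolerates errors, and we seek the exact order of the number of rounds.

We borrow several tools.
The search problem is a planted form of pointer chasing \cite{NW}.
Its analysis uses the inner product estimate of Chor and Goldreich \cite{CG} and the density-restoring partitions of \cite{GLMWZ,GPW}, which were applied to pointer chasing in \cite{MYZ}.
Walking on a tree and backtracking after errors comes from \cite{FRPU}; see also \cite{Sch}.
Error-correcting codes were used in \cite{Rub} to make a lower bound robust in the Euclidean norm, and Gaussian noise was used against matrix-vector queries in \cite{SER}.

\subsection{Approach and Contributions}\label{sec:contrib}

We consider three tasks under Assumption~\ref{ass} and attach a number $Q$ to each.
\begin{center}
\begin{tabular}{cll}
& find a point that is & $Q$\\\hline
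(a) & $\eps$-KKT-stationary & $\eps^{-4}$\\
(b) & $\eps$-KKT-stationary, given that $g$ is $1$-Lipschitz & $\eps^{-3}$\\
(c) & $\eps$-$\Upsilon$-stationary for the implicit AL function $\mathcal L_\mu(\cdot,0)$ & $\mu^{-1}\eps^{-2}$
\end{tabular}
\end{center}
Descent on the implicit AL function completes each task in $O(Q)$ iterations.
Theorem~\ref{thm:main} shows that, for large $Q$, for $m=2n$, and for $n$ above a polynomial in $Q$,
\begin{itemize}
\item every randomized protocol between a party holding $g$ and a party holding $A$ needs, in the worst case, $\Omega(Q)$ messages or $\Omega(n^2/Q^5)$ bits.
\end{itemize}
Thus, in high dimension, no oracle for $g$ alone or for $A$ alone improves the order $Q$, as long as its queries and replies are vectors in finite precision.
For the Jacobian oracle of \cite{DM} the restriction on precision can be removed:
\begin{itemize}
\item every randomized algorithm that knows $g$ in full needs, in the worst case, $\Omega(Q)$ exact products with $A$ or $A^\top$.
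\end{itemize}
For convex $g$, by contrast, tasks (a) and (b) take $O(\sqrt Q\log Q)$ products (Remark~\ref{rem:convex}).

The main difficulty is the slack variable $z$, which may differ from $Ax$ by $\eps$.
In task (a) we must fit about $\eps^{-4}$ dependent steps into a region of radius $O(\eps)$.
The tolerance then suffices to falsify a constant fraction of the steps, so a plain chain could be cut into short pieces and solved in parallel.
To overcome this,
\begin{itemize}
\item we construct a minimum of finitely many convex functions whose approximate stationary points record a complete run of an adaptive search, with the slack acting as an adversary who corrupts some of the answers.
\end{itemize}
The search is designed to survive these corruptions, so every solution reveals its outcome.

\section{Notation and Fundamentals}\label{sec:fund}

\subsection{Preliminaries}

Norms are Euclidean or spectral, logarithms are binary, and $[d]=\{1,\dots,d\}$.
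We write $\one_e$ for the coordinate vector with index $e$ and $\mathbb B_r(x)$ for a closed ball.
The limiting subdifferential is denoted by $\partial$, as in \cite{RW}.
In a normed space of dimension $k$, a subset of a ball of radius $R$ contains an $\eta$-net of at most $(1+2R/\eta)^k$ points.

The Moreau envelope is $g^\mu(v)=\min_z\{g(z)+\|z-v\|^2/(2\mu)\}$, and $\prox_{\mu g}(v)$ is the set of minimizers.
If $z\in\prox_{\mu g}(v)$ and $y=(v-z)/\mu$, then $y\in\partial g(z)$.
Using $z$ as a candidate at $v'$ gives
\begin{equation}\label{eq:descent}
g^\mu(v')\le g^\mu(v)+\langle y,v'-v\rangle+\tfrac1{2\mu}\|v'-v\|^2 .
\end{equation}
If $g=\min_P g_P$ for finitely many real-valued convex functions $g_P$, then
\begin{equation}\label{eq:min}
\partial g(z)\subseteq\bigcup\{\partial g_P(z)\mid g_P(z)=g(z)\}.
\end{equation}
Indeed, a regular subgradient of $g$ is a subgradient of every active $g_P$, and one passes to the limit along a subsequence on which the same $P$ is active.

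\subsection{Stationarity Concepts}

Under Assumption~\ref{ass}, the implicit AL function with zero multiplier estimate is $\mathcal L_\mu(x,0)=g^\mu(Ax)$, and Definitions~2.2 and~3.1 of \cite{DM} take the following form.

\begin{definition}
A point $x$ is \emph{$\eps$-KKT-stationary} if there are $z,y\in\R^m$ with
\[
\|A^\top y\|\le\eps,\qquad \dist(y,\partial g(z))\le\eps,\qquad \|Ax-z\|\le\eps .
\]
It is \emph{$\eps$-$\Upsilon$-stationary} for $\mathcal L_\mu(\cdot,0)$ if $\|A^\top(Ax-z)\|\le\mu\eps$ for some $z\in\prox_{\mu g}(Ax)$.
\end{definition}

In our lower bounds a method has to return only $x$.
It need not find $z$ or $y$.

\subsection{Computational Models}\label{sec:models}

\begin{definition}[Protocol]
Party $\pG$ is given $g$ and party $\pA$ is given $A$.
Both know the dimensions and parameters, may use shared and private randomness, and may compute without restriction.
They take turns in sending bit strings, possibly empty, and the recipient of the last one returns the answer.
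The protocol uses \emph{$T$ messages and $S$ bits} if there are $T$ turns and the total length of the strings never exceeds $S$.
\end{definition}

Consider a method that knows $A$ and consults an oracle for $g$, with queries and replies of finite length.
Whatever the oracle computes from $g$ and the queries, the method is a protocol with two messages per call.
The same holds with the roles of $g$ and $A$ exchanged.
A bound on protocols thus applies to each kind of call separately, the other kind being free.

Some limit on the messages is necessary, since one real number can encode $A$.
For exact arithmetic we use a second model.

\begin{definition}[Product algorithm]
A product algorithm is given $g$.
It adaptively requests exact products $Ax$ or $A^\top y$ and then returns a point.
Its decisions are arbitrary measurable functions of its random seed and the earlier answers.
Its cost is the largest number of products that it requests.
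\end{definition}

In either model, to \emph{solve} a task means to succeed with probability at least $1/2$ on every instance of the given dimensions.

\section{Implicit Augmented Lagrangian as a Protocol}\label{sec:upper}

Fix $\mu>0$ and a precision $\eta\ge0$.
Start from $x^0=0$ and $v^0=0$, and repeat the following for $j=0,1,\dots$
\begin{enumerate}
\item $\pG$ selects $z^j\in\prox_{\mu g}(v^j)$, sets $y^j=(v^j-z^j)/\mu$, and sends $\tilde y^j\in\mathbb B_\eta(y^j)$.
\item $\pA$ computes $\nabla^j=A^\top\tilde y^j$ and returns $x^j$ if $\|\nabla^j\|\le\eps$.
Otherwise it sets $x^{j+1}=x^j-\mu\nabla^j$ and sends $v^{j+1}\in\mathbb B_\eta(Ax^{j+1})$.
\end{enumerate}
For $\eta=0$ and $\mu\le1$, this is the inner solver of \cite[Section~4]{DM} applied to $\mathcal L_\mu(\cdot,0)$ with directions $-\mu\nabla^j$.
By \eqref{eq:descent}, its linesearch accepts the unit step whenever the Armijo parameter is at most $1/2$.

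\begin{proposition}\label{prop:upper}
Let $\eps\in(0,1/2]$ and $Q\ge1$.
\begin{enumerate}[label=(\roman*),nosep]
\item With $\eta=0$ and a suitable $\mu$, the iteration solves each task with $O(Q)$ products.
\item Tasks (a) and (b) can be solved with $O(Q)$ messages of $O(m\log(1/\eps))$ bits each.
\item Tasks (a) and (b) can be solved with one message of $O(mn\log(1/\eps))$ bits.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\mu=\eps^2/8$ in task (a) and $\mu=\eps/2$ in task (b), and let $\eta\le\mu^2\eps/32$.
As long as $g^\mu(v^j)\le g(0)$, we have $\|v^j-z^j\|\le\eps/2$.
In (a) this follows from $\|v^j-z^j\|^2/(2\mu)\le g(0)-\inf g$, and in (b) from $\|y^j\|\le1$.
If the iteration does not stop, then $v^{j+1}-v^j=-\mu A\nabla^j+\xi$ with $\|\xi\|\le2\eta$.
Using \eqref{eq:descent} and $\|u+\xi\|^2\le\frac54\|u\|^2+5\|\xi\|^2$, we obtain
\[
g^\mu(v^{j+1})-g^\mu(v^j)
\le-\frac78\mu\|\nabla^j\|^2+\frac{\eta\eps}{\mu}+\frac58\mu\|\nabla^j\|^2+\frac{10\eta^2}{\mu}
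\le-\frac{\mu\eps^2}{8}.
\]
Hence $g^\mu(v^j)\le g(0)$ persists, and the iteration stops at some $j\le8/(\mu\eps^2)$.
The pair $(z^j,\tilde y^j)$ then shows that $x^j$ is $\eps$-KKT-stationary.
For $\eta=0$ the decrease holds for every $\mu>0$, and the output is $\eps$-$\Upsilon$-stationary.
This proves (i).

In tasks (a) and (b) all iterates have norm $\eps^{-O(1)}$.
Taking $\eta=\mu^2\eps/32$ and sending points of an $\eta$-net gives (ii).
For (iii), $\pA$ sends a matrix $\tilde A$ from a net, with $\|\tilde A\|\le1$ and $\|\tilde A-A\|\le\eps^\kappa$.
Then $\pG$ runs the exact iteration for $\tilde A$ with tolerance $\eps/2$.
The resulting $x$ and $y$ have norm $\eps^{-O(1)}$, so $x$ is $\eps$-KKT-stationary for $A$ if the constant $\kappa$ is large enough.
\end{proof}

\begin{remark}\label{rem:convex}
If $g$ is convex, then $g^\mu\circ A$ is convex with a $\mu^{-1}$-Lipschitz gradient.
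Take $\mu$ as above and, following \cite{Nes}, apply the accelerated gradient method to $\psi(x)=g^\mu(Ax)+\eps^2\|x\|^2/16$.
After $O(\sqrt Q\log Q)$ steps, the better of the current iterate and the origin satisfies $\psi(x)\le\psi(0)$ and $\|\nabla\psi(x)\|\le\eps/2$.
The first inequality gives $\|x\|\le4/\eps$, so the added term has gradient of norm at most $\eps/2$.
As before, $\|Ax-\prox_{\mu g}(Ax)\|\le\eps/2$.
Thus $x$ is $\eps$-KKT-stationary.
\end{remark}

\section{Hidden Path Problem}\label{sec:path}

We now describe a path in a tree that the two parties can follow together, at one level per message, but can hardly follow faster.

\subsection{Construction}

Let $L\ge3$ and $d\ge C_0L^3$, where $C_0$ is a sufficiently large absolute constant.
A \emph{node} of depth $j\le L$ is a sequence $\pi=(i_0,\dots,i_j)$ with $i_0=1$ and $i_1,\dots,i_j\in[d]$.
The nodes form a $d$-ary tree.
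The set of \emph{cells} is $\mathcal E=\{0,\dots,L-1\}\times[d]$, and a node of depth $j<L$ has the cell $e(\pi)=(j,i_j)$.
For a leaf $\omega$, let $\omega_j$ be its ancestor of depth $j$.

Let $q$ be the least power of two with $q\ge d^{L+4}$.
Give the nodes distinct nonzero \emph{labels} $\lambda(\pi)\in\F_q$, and set
\[
\ell=\Big\lfloor\frac{d}{6\log q}\Big\rfloor,\qquad
\Sigma=\F_q^\ell,\qquad
\Lambda=\log|\Sigma|,\qquad
p=\frac{1-2^{-\Lambda}}{q}.
\]
Here $p$ is the probability that two independent uniform elements of $\Sigma$ have a given nonzero inner product.
For large $C_0$ we have $L\log q\le d/100$, and therefore
\begin{equation}\label{eq:param}
d/7\le\Lambda\le d/6,\qquad (pq)^{-L}\le2,\qquad p^{-L}\le2^{\Lambda/10}.
\end{equation}

Party $\pG$ receives a table $a\in\Sigma^{\mathcal E}$, and $\pA$ receives a table $b\in\Sigma^{\mathcal E}$.
Let $\nu$ be the uniform distribution on pairs $(a,b)$.
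For a leaf $\omega$, consider the events
\[
W_j(\omega)=\big\{\langle a_{e(\omega_j)},b_{e(\omega_j)}\rangle=\lambda(\omega_{j+1})\big\},\qquad 0\le j<L .
\]
Under $\nu$ they are independent, each with probability $p$.
The \emph{planted distribution} $\PP$ draws $\omega$ uniformly, and then $(a,b)$ from $\nu$ conditioned on all $W_j(\omega)$.
Thus, for an event $\mathcal B$ with sections $\mathcal B(\omega)$,
\begin{equation}\label{eq:planted}
\PP(\mathcal B)=p^{-L}\,\E_\omega\,\nu\Big(\mathcal B(\omega)\cap\bigcap_{j<L}W_j(\omega)\Big).
\end{equation}
Call $(\omega,a,b)$ \emph{clean} if all $W_j(\omega)$ hold and $\langle a_e,b_e\rangle$ is not a label for any cell $e$ other than $e(\omega_0),\dots,e(\omega_{L-1})$.
The entries at those other cells remain uniform under $\PP$, and there are fewer than $d^{L+1}$ labels.
Hence the triple is clean with probability at least $1-Ld\cdot d^{L+1}/q\ge1-1/d$.

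\subsection{Communication Analysis}

A nonempty set $X\subseteq\Sigma^{\mathcal E}$ is \emph{dense outside} $F\subseteq\mathcal E$ if, for every $I\subseteq\mathcal E\setminus F$, each pattern in $\Sigma^I$ occurs in at most a fraction $2^{-0.9\Lambda|I|}$ of $X$.
The following estimate is standard \cite{CG,GLMWZ}.

\begin{lemma}\label{lem:disc}
Let $X$ and $Y$ be dense outside $F$, and let $R'=X'\times Y'\subseteq R=X\times Y$.
For every $I\subseteq\mathcal E\setminus F$ and $\zeta\in\F_q^I$,
\[
\nu\big(R'\cap\{\langle a_e,b_e\rangle=\zeta_e\text{ for all }e\in I\}\big)
\le q^{-|I|}\nu(R')+2^{-0.4\Lambda}\nu(R).
\]
\end{lemma}

\begin{proof}
Let $\chi$ be a nontrivial additive character of $\F_q$.
The indicator of the equations is the average over $\xi\in\F_q^I$ of $\chi\big(\sum_e\xi_e(\langle a_e,b_e\rangle-\zeta_e)\big)$.
The term $\xi=0$ contributes $q^{-|I|}\nu(R')$.

Let $\xi$ have support $I'\ne\emptyset$.
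For $\alpha\in\Sigma^{I'}$ put $u_\alpha=|\{a\in X'\mid a_{I'}=\alpha\}|/|X|$, and define $v$ likewise from $Y'$ and $Y$.
The entries of each vector sum to at most one, so density gives $\|u\|,\|v\|\le2^{-0.45\Lambda|I'|}$.
The matrix $H_{\alpha\beta}=\chi(\sum_{e\in I'}\xi_e\langle\alpha_e,\beta_e\rangle)$ has orthogonal rows and norm $2^{\Lambda|I'|/2}$.
The integral over $R'$ of the character belonging to $\xi$ therefore has modulus $|u^\top Hv|\,\nu(R)\le2^{-0.4\Lambda}\nu(R)$.
\end{proof}

\begin{proposition}\label{prop:path}
Let $T<J<L$ and $S\le d^2/(10^4L)$.
Under $\PP$, a randomized protocol with inputs $a,b$ that uses $T$ messages and $S$ bits returns the cell $e(\omega_J)$ with probability at most $1/10$.
\end{proposition}

\begin{proof}
By averaging, we may assume that the protocol is deterministic.
We add information to its messages in two ways, without changing its answer.

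\emph{Following the path.}
Let $\pi_0$ be the root.
The sender of message $t$ knows $\pi_{t-1}$, and appends its label and the sender's own entry at $e(\pi_{t-1})$.
The recipient computes the inner product at this cell.
If it is the label of a child of $\pi_{t-1}$, that child is $\pi_t$.
Otherwise $\pi_t$ and its successors are set to $\bot$, and zeros are appended from then on.
This adds at most $2\Lambda$ bits per message, and
\begin{equation}\label{eq:prefix}
\{\pi_t=\omega_t\}=\bigcap_{j<t}W_j(\omega).
\end{equation}

\emph{Restoring density.}
The inputs consistent with a transcript form a rectangle.
Each party maintains a set of \emph{touched} cells, initially empty, such that its side of the rectangle is constant on these cells and dense outside them.

Let $X$ be the sender's side after message $t$.
We partition it as in \cite{GPW}.
Choose an inclusion-maximal set $I$ of cells not touched by the sender such that some pattern on $I$ occurs in at least a fraction $2^{-0.9\Lambda|I|}$ of what remains of $X$; the empty set has this property.
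Remove the tables with that pattern as one part, and repeat until nothing remains.
The sender announces the part containing its input and marks the corresponding set $I_t$ as touched.
By maximality, this part is dense outside the sender's touched cells.

Let $F_t=I_1\cup\dots\cup I_t$, with $F_0=\emptyset$.
We regard the return of the answer as step $T+1$, and let $F_{T+1}$ be $F_T$ together with the returned cell.
All these objects depend on $(a,b)$ only.

\emph{Few cells are touched.}
Let $h_t$ be the length of message $t$, including the appended bits but not the announcement.
Let $p_t$ be its conditional $\nu$-probability given the earlier transcript.
Let $\theta_t$ be the fraction of $X$ that remained just before the announced part was removed.
The weights $2^{-2h-1}$, summed over all strings of all lengths $h$, add up to one.
Hence $p_t<2^{-2h_t-1-\Lambda}$ has $\nu$-probability at most $2^{-\Lambda}$.
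The same bound holds for $\theta_t<2^{-\Lambda}$, because the parts concerned together make up less than a fraction $2^{-\Lambda}$ of $X$.

With $k=\sum_t|I_t|$, the final rectangle $R$ satisfies
\[
2^{-0.9\Lambda k}\prod_{t\le T}p_t\theta_t\le\nu(R)\le2^{-\Lambda k}.
\]
Outside the exceptional events just described, this gives
$\Lambda k/10\le\sum_t(2h_t+1+2\Lambda)\le2S+7T\Lambda$.
Put $\bar F=140S/d+70T+1$.
By \eqref{eq:param} and \eqref{eq:planted},
\begin{equation}\label{eq:few}
\PP(|F_{T+1}|>\bar F)\le2T\,2^{-0.9\Lambda}.
\end{equation}

\emph{The path is not touched ahead of time.}
Say that $\omega$ is \emph{exposed} at step $t$ if $e(\omega_j)\in F_t$ for some $j$ with $t\le j<L$.
No leaf is exposed at step $0$, whereas a correct answer exposes $\omega$ at step $T+1$.
For $1\le t\le T+1$, let $\mathcal B_t$ be the event that $\omega$ is exposed at step $t$, is not exposed at step $t-1$, and $|F_t|\le\bar F$.
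For fixed $\omega$, define
\[
Z_t(\omega)=\{(a,b)\mid \pi_{t-1}=\omega_{t-1},\ |F_t|\le\bar F,\ \omega\text{ is exposed at step }t\}.
\]

Let $R$ be the rectangle of a transcript of $t-1$ steps for which $\omega$ is not exposed at step $t-1$.
Both sides of $R$ are dense outside $F_{t-1}$, and $F_{t-1}$ contains none of the cells $e(\omega_j)$ with $j\ge t-1$.
Within $R$, both $\pi_{t-1}$ and $F_t$ depend only on the input of the party acting at step $t$.
Thus $R\cap Z_t(\omega)$ is a rectangle.
Apply Lemma~\ref{lem:disc} to it and to the $L-t+1$ events $W_j(\omega)$ with $j\ge t-1$.
Summing over $R$ and using \eqref{eq:planted} and \eqref{eq:prefix}, we obtain
\[
\PP(\mathcal B_t)\le p^{-L}\Big(q^{-(L-t+1)}\,\E_\omega\,\nu(Z_t(\omega))+2^{-0.4\Lambda}\Big).
\]
For fixed $(a,b)$ and $\omega_{t-1}$, the remaining entries of a uniform leaf are uniform in $[d]$.
Exposure at step $t$ then has probability at most $|F_t|/d$.
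Together with \eqref{eq:prefix}, this yields $\E_\omega\nu(Z_t(\omega))\le p^{t-1}\bar F/d$.
By \eqref{eq:param}, we conclude that $\PP(\mathcal B_t)\le2\bar F/d+2^{-0.3\Lambda}$.

Adding these bounds to \eqref{eq:few}, the probability of success is at most
\[
\frac{280LS}{d^2}+\frac{142L^2}{d}+3L\,2^{-0.3\Lambda},
\]
which is less than $1/10$ for large $C_0$.
\end{proof}

\section{Hard Instances}\label{sec:hard}

Fix an even integer $N\ge2$ and an integer $K$ with $1\le K\le\sqrt N$, and put
\[
M=N/2,\qquad J=KM,\qquad L=J+N,\qquad D=Ld .
\]
We turn the table $b$ into a matrix $\bar A$, and the table $a$ into a function $\bar g$.
The function describes $K$ consecutive walks of $N$ steps, each of which advances $M$ levels along the hidden path.
The data are rescaled in Section~\ref{sec:main}.

\subsection{Construction}

\paragraph{The linear map}
Index the coordinates of $\R^D$ by the cells, so that there is one block of $d$ coordinates per depth.
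By the Gilbert--Varshamov bound, $\{\pm1\}^d$ contains at least $2^{d/6}\ge|\Sigma|$ vectors at mutual Hamming distance at least $d/4$.
Fix an encoding of $\Sigma$ by such vectors.
For each cell $e=(j,i)$, draw an independent uniform \emph{mask} in $\{\pm1\}^d$, known to both parties.
Multiply the code vectors entrywise by this mask, divide them by $\sqrt d$, and place them in block $j$.
This gives a set $U_e\subset\R^D$ of unit vectors, called \emph{words}, at mutual distance at least $1$.

Let $\bar u_e\in U_e$ be the word that encodes $b_e$, and let $B_0\in\R^{D\times D}$ have the columns $\bar u_e$.
It is block diagonal and, because of the masks, each block has independent uniform entries $\pm d^{-1/2}$.
The norm of a block is at most twice the maximum of its bilinear form over a $\frac14$-net of the sphere.
Hoeffding's inequality therefore gives
\begin{equation}\label{eq:norm}
\PP(\|B_0\|>8)\le L\cdot81^d\,\mathrm e^{-8d}\le L\,\mathrm e^{-3d}.
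\end{equation}
Call $B\in\R^{D\times D}$ \emph{admissible} if $\|B\|\le9$ and $\|B-B_0\|\le1/10$.
For such $B$, define
\[
\bar Ax=(x_s,Bx_s)_{s=1}^{N+2},\qquad x=(x_s)_{s=1}^{N+2}\in(\R^D)^{N+2}.
\]
The singular values of $\bar A$ lie in $[1,10]$.
We write $z=(r_s,w_s)_{s=1}^{N+2}$ and call $s$ a \emph{register}.
Setting $x_s=\one_e$ amounts to asking for the entry $b_e$, and $Bx_s$ is the answer.

\paragraph{The walk}
Let $\pi$ be a node of depth less than $L$, and let $u\in U_{e(\pi)}$ encode $\sigma\in\Sigma$.
If $\langle a_{e(\pi)},\sigma\rangle$ is the label of a child of $\pi$, let $\step(\pi,u)$ be that child.
Otherwise let it be the parent of $\pi$, or $\pi$ itself if $\pi$ is the root.

\begin{lemma}\label{lem:walk}
If $(\omega,a,b)$ is clean, then $\step(\pi,\bar u_{e(\pi)})$ is the neighbor of $\pi$ that is closer to $\omega$ in the tree.
\end{lemma}

\begin{proof}
Let $j$ be the depth of $\pi$.
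If $\pi=\omega_j$, the inner product is $\lambda(\omega_{j+1})$.
Otherwise it is either not a label or the label of $\omega_{j+1}$, which is not a child of $\pi$.
The step then leads to the parent.
\end{proof}

\paragraph{The nonsmooth term}
A \emph{record} $P$ consists of
\begin{itemize}[nosep]
\item a stage $k\in\{0,\dots,K\}$ and a node $\pi_0$ of depth $kM$;
\item if $k\ge1$, a word $u_0\in U_{e(\pi_0)}$ such that $\step(\pi_0,u_0)$ is a child of $\pi_0$;
\item a length $t\in\{0,\dots,N\}$ and words $u_s\in U_{e(\pi_{s-1})}$ for $1\le s\le t$, where $\pi_s=\step(\pi_{s-1},u_s)$.
\end{itemize}
For $s<N$ the node $\pi_s$ has depth less than $L$, so these cells exist.
If $t=N$, let $\pi^+$ be the ancestor of $\pi_N$ of depth $(k+1)M$, or a fixed node of that depth if $\pi_N$ is not deep enough.
The \emph{anchor} of stage $k$ is register $N+1$ for even $k$ and register $N+2$ for odd $k$.
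The other of these two registers is the \emph{spare}.

For $u\in U_e$, let $V(e,u)$ be the set of points in $\R^D$ for which $u$ is a nearest word of $U_e$.
For fixed $e$, these closed convex sets cover $\R^D$.
Every other word of $U_e$ has distance at least $1/2$ from $V(e,u)$.
A record assigns to each register a weight $\beta_s$, a target $\tau_s$ and a convex set $C_s$:
\begin{center}
\begin{tabular}{l|ccc}
register & $\beta_s$ & $\tau_s$ & $C_s$\\\hline
$s\le t$ & $100$ & $\one_{e(\pi_{s-1})}$ & $V(e(\pi_{s-1}),u_s)$\\
$s=t+1$, if $t<N$ & $0$ & $\one_{e(\pi_t)}$ & $\R^D$\\
anchor, if $k\ge1$ & $25K$ & $N\one_{e(\pi_0)}$ & $\mathbb B_{N/4}(Nu_0)$\\
spare, if $t=N$ & $0$ & $N\one_{e(\pi^+)}$ & $\R^D$\\
all other cases & $0$ & $0$ & $\R^D$
\end{tabular}
\end{center}
Its reward is $\rho_P=6kN+2t$ if $t<N$, and $\rho_P=6kN+3N$ if $t=N$.
Finally, set
\begin{equation}\label{eq:g}
g_P(z)=-\rho_P+\sum_{s=1}^{N+2}\Big[(1+9\beta_s)\|r_s-\tau_s\|+\beta_s\dist(w_s,C_s)\Big],
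\qquad \bar g=\min_P g_P .
\end{equation}
The function $\bar g$ depends only on $a$ and the masks.
Each piece checks the past answers of one walk and pulls the next register toward the next question.
The anchor stores the result of the previous stage, at a scale too large for the slack to falsify.

\subsection{Stationarity Analysis}

\begin{lemma}\label{lem:size}
The function $\bar g$ is $1100\sqrt N$-Lipschitz, and $\bar g(0)-\inf\bar g\le10KN$.
\end{lemma}

\begin{proof}
A subgradient of $g_P$ has squared norm at most
\[
\sum_s(1+10\beta_s)^2\le1001^2N+251^2K^2+1\le1100^2N .
\]
The record with $k=t=0$ gives $\bar g(0)\le1$, and all rewards are at most $(6K+3)N$.
\end{proof}

The next result is the core of the construction.
Its tolerance on $\bar Ax-z$ is a fixed fraction of the size $\sqrt N$ of an entire walk.

\begin{proposition}\label{prop:stat}
Let $(\omega,a,b)$ be clean and $B$ admissible.
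Suppose that
\[
y\in\partial\bar g(z),\qquad \|\bar A^\top y\|<1,\qquad \|\bar Ax-z\|\le\sqrt N/200 .
\]
If $s$ is the anchor of stage $K$, then the unique largest entry of $x_s$ has index $e(\omega_J)$.
\end{proposition}

\begin{proof}
By \eqref{eq:min}, there is a record $P$ with $g_P(z)=\bar g(z)$ and $y\in\partial g_P(z)$.
Write $y=(y_s',y_s'')_s$, so that $\|y_s''\|\le\beta_s$.
If $r_s\ne\tau_s$, then $\|y_s'\|=1+9\beta_s$ and hence $\|y_s'+B^\top y_s''\|\ge1$, contrary to the hypothesis.
Thus
\begin{equation}\label{eq:targets}
r_s=\tau_s\quad\text{for all }s .
\end{equation}
Let $\delta_s=\|(r_s-x_s,w_s-Bx_s)\|$, so that $\sum_s\delta_s^2\le N/200^2$ and $\|w_s-Br_s\|\le10\delta_s$.
By admissibility,
\begin{equation}\label{eq:answer}
\|w_s-\alpha\bar u_e\|\le\alpha/10+10\delta_s\qquad\text{whenever }\tau_s=\alpha\one_e,\ \alpha>0 .
\end{equation}
For $\alpha=N$ the right-hand side is at most $3N/20$.
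We now compare $P$ with four other records, using \eqref{eq:targets} to evaluate their pieces at $z$.

\emph{Step 1: the walk starts on the path.}
We claim that $\pi_0=\omega_{kM}$, which is clear for $k=0$.
Let $k\ge1$ and suppose that $u_0\ne\bar u_{e(\pi_0)}$.
By \eqref{eq:answer}, the anchor satisfies $\dist(w_s,C_s)\ge N-3N/20-N/4=3N/5$.
Hence
\[
g_P(z)\ge15KN-(6K+3)N\ge6N .
\]
However, the record of stage and length zero has value at most $2+(N-1)+2N<6N$ at $z$.
Thus $u_0=\bar u_{e(\pi_0)}$.
Since $\step(\pi_0,u_0)$ is a child of $\pi_0$, Lemma~\ref{lem:walk} proves the claim.

\emph{Step 2: the walk is complete.}
Suppose that $t<N$.
Extend $P$ by a word $u_{t+1}$ with $w_{t+1}\in V(e(\pi_t),u_{t+1})$.
Register $t+1$ still contributes zero to \eqref{eq:g}.
If $t+1<N$, the new target in register $t+2$ costs $1$ and the reward grows by $2$.
If $t+1=N$, the new target in the spare costs $N$ and the reward grows by $N+2$.
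In both cases the value at $z$ falls below $\bar g(z)$, which is impossible.
Hence $t=N$.

\emph{Step 3: the walk advances.}
Delete $u_1,\dots,u_N$ from $P$.
This leaves the anchor term unchanged and removes the distance terms of the first $N$ registers.
It lowers the reward by $3N$, and costs $N-1$ in registers $2,\dots,N$ and $N$ in the spare.
Since $P$ attains the minimum,
\[
100\sum_{s\le N}\dist(w_s,C_s)\le5N .
\]
Call $s\le N$ an \emph{error} if $u_s\ne\bar u_{e(\pi_{s-1})}$.
At an error, \eqref{eq:answer} gives $\dist(w_s,C_s)+10\delta_s\ge\frac12-\frac1{10}=\frac25$.
Moreover, $\sum_{s\le N}\delta_s\le N/200$ by the Cauchy--Schwarz inequality.
The number of errors is therefore at most $\frac52(\frac N{20}+\frac N{20})=\frac N4$.

An error increases the tree distance to $\omega$ by at most one.
Every other step decreases it by one, by Lemma~\ref{lem:walk}.
Starting from $L-kM$, the distance thus ends at no more than $L-kM-N/2=L-(k+1)M$.
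So $\pi_N$ and $\omega$ have a common ancestor of depth $(k+1)M$, that is, $\pi^+=\omega_{(k+1)M}$.

\emph{Step 4: the stage is the last one.}
Suppose that $k<K$.
By Step~3 and Lemma~\ref{lem:walk}, there is a record $P'$ of stage $k+1$ and length zero, with node $\pi^+$ and word $\bar u_{e(\pi^+)}$.
Its anchor is the spare of $P$, which contributes zero by \eqref{eq:targets} and \eqref{eq:answer}.
Its spare contributes at most $N$, and the first $N$ registers at most $N+1$.
Consequently
\[
g_{P'}(z)\le-6(k+1)N+2N+1<-6kN-3N\le g_P(z),
\]
a contradiction.

Hence $k=K$.
By Step~1, the anchor satisfies $r_s=N\one_{e(\omega_J)}$, and $\|x_s-r_s\|<N/2$ completes the proof.
\end{proof}

\section{Lower Bounds}\label{sec:main}

We can now combine the two constructions.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
Consider any of the tasks (a), (b), (c) of Section~\ref{sec:contrib}, with $Q\ge C$ and $m=2n$.
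\begin{enumerate}[label=(\roman*),nosep]
\item If $n\ge CQ^5$, every protocol that solves the task uses at least $Q/C$ messages or at least $n^2/(CQ^5)$ bits.
\item If $n\ge CQ^7$, every product algorithm that solves the task has cost at least $Q/C$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Scaling.}
Let $N$ be the largest even integer not exceeding $\bar N$, and choose the parameters as follows.
\begin{center}
\begin{tabular}{c|ccc}
task & $\bar N$ & $K$ & $\delta$\\\hline
(a) & $(42000\,\eps^2)^{-2}$ & $1$ & $\eps$\\
(b) & $(23100\,\eps)^{-2}$ & $\lfloor\sqrt N\rfloor$ & $\eps$\\
(c) & $(10^9\mu\eps^2)^{-1}$ & $1$ & $23100\,\mu\eps\sqrt N$
\end{tabular}
\end{center}
For large $C$ we have $N\ge2$ and $2Q/C\le J\le Q$.
Let $d=\lfloor n/((N+2)L)\rfloor$.
Since $N+2\le4J$ and $L\le3J$, we have $d\ge n/(24J^2)\ge C_0L^3$ and
\begin{equation}\label{eq:budget}
\frac{d^2}{10^4L}\ge\frac{n^2}{2\cdot10^7J^5}.
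\end{equation}
We may assume that $n=(N+2)D$.
Any remaining variables $x'$ can be mapped by $\bar A$ to additional coordinates $(x',0)$ on which $\bar g$ does not depend.

Put
\[
A=\frac{\bar A}{10},\qquad g(z)=\frac{21\eps}{\gamma}\,\bar g(\gamma z),\qquad \gamma=\frac{\sqrt N}{200\,\delta}.
\]
By Lemma~\ref{lem:size}, $g$ is $23100\,\eps\sqrt N$-Lipschitz and $g(0)-\inf g\le42000\,K\sqrt N\eps\delta\le1$.
Thus Assumption~\ref{ass} holds for admissible $B$, and $g$ is $1$-Lipschitz in task (b).

Every solution $x$ of the task has a point $z$ and a subgradient $y\in\partial g(z)$ with $\|A^\top y\|\le2\eps$ and $\|Ax-z\|\le\delta$.
In (a) and (b), replace the multiplier by a nearest subgradient.
In (c), take $y=(Ax-z)/\mu$ and use the Lipschitz constant of $g$.
Then Proposition~\ref{prop:stat} applies to $\gamma x/10$, $\gamma z$ and $y/(21\eps)$.
So, for a clean triple and admissible $B$, the cell $e(\omega_J)$ can be read off any solution.

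\emph{Proof of (i).}
Suppose that a protocol solves the task with fewer messages and fewer bits than stated.
Given planted tables $a,b$, the parties draw the masks from their shared randomness.
Party $\pG$ builds $g$.
Party $\pA$ builds $A$ from $B=B_0$, or from $B=0$ if $\|B_0\|>8$.
They run the protocol and read a cell off its answer.
By \eqref{eq:norm}, with probability at least $9/10$ the triple is clean and $\|B_0\|\le8$.
The cell is therefore correct with probability at least $9/20$.
In view of \eqref{eq:budget}, this contradicts Proposition~\ref{prop:path}.

\emph{Proof of (ii).}
Suppose that a product algorithm solves the task at cost less than $Q/C\le J/2$.
Let $B_1=B_0$ if $\|B_0\|\le8$, and $B_1=0$ otherwise.
Run the algorithm with $B=B_1+\Xi$, where $\Xi$ has independent centered Gaussian entries of standard deviation $\varsigma=1/(30\sqrt D)$.
We have $\|\Xi\|\le1/10$ with probability at least $1-2\mathrm e^{-D/2}$ \cite[Corollary~5.35]{Ver}.
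Hence, with probability at least $9/10$, the triple is clean and $B$ is admissible.
The algorithm thus finds $e(\omega_J)$ with probability at least $9/20$.
We show that $\pG$ can simulate this experiment with few bits.

A product with $A$ or $A^\top$ amounts to $N+2$ simultaneous products with $B$ or $B^\top$.
By Gram--Schmidt orthogonalization, we may assume that the queries to $B$ are orthonormal, and likewise those to $B^\top$.
Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto the spans of the earlier queries to $B$ and $B^\top$, respectively.
The earlier answers determine $B\Pi$ and $\Pi'B$.
Conditionally on these answers, the tables, the masks and the random seed, the matrix $(I-\Pi')\Xi(I-\Pi)$ is distributed like the same projection of a fresh copy of $\Xi$.
This follows by induction, since orthogonal components of an isotropic Gaussian are independent.
The answer to a new unit query $v$ with $\Pi v=0$ is therefore distributed as
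\[
\Pi'Bv+(I-\Pi')\,\xi,\qquad \xi\sim\mathcal N(B_1v,\varsigma^2I),
\]
where the first term is known to $\pG$.
Queries to $B^\top$ are treated symmetrically.
It thus suffices for $\pA$ to supply the samples $\xi$.

Let $h=D^{-4}$.
Party $\pG$ sends the vector $\tilde v$ obtained by rounding $v$ to the grid $h\mathbb Z^D$.
Party $\pA$ draws a sample from $\mathcal N(B_1\tilde v,\varsigma^2I)$, clips it to $[-10,10]^D$, and sends the index of its grid cube.
Then $\pG$ draws a uniform point of that cube.
This takes $O(D\log D)$ bits, and the errors in total variation are as follows.
\begin{itemize}[nosep]
\item Rounding $v$ costs at most $\|B_1(v-\tilde v)\|/\varsigma\le240Dh$.
\item Clipping costs $\mathrm e^{-\Omega(D)}$, because $\|B_1\tilde v\|\le9$.
\item Averaging over cubes costs at most $Dh/\varsigma$, because each of the $D$ marginal densities has variation at most $1/\varsigma$.
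\end{itemize}
The error is $O(D^{-2})$ per sample.
There are at most $J(N+2)\le D$ samples, so the total error is $O(1/D)$.

The $N+2$ queries belonging to one product are orthogonalized and sent together.
We obtain a protocol with fewer than $J$ messages and $O(Jn\log n)$ bits that finds $e(\omega_J)$ with probability at least $2/5$.
For $n\ge CQ^7$ and large $C$, this number of bits is below the right-hand side of \eqref{eq:budget}.
Again Proposition~\ref{prop:path} is contradicted.
\end{proof}

For methods that exchange vectors, the alternative in Theorem~\ref{thm:main}(i) disappears in high dimension.

\begin{corollary}\label{cor:oracles}
Let $Q\ge C$, $w\ge1$, $n\ge2wQ^6$ and $m=2n$.
Suppose that a method solves one of the tasks, knowing one of $g$ and $A$ in full and accessing the other through an arbitrary oracle whose queries and replies have at most $wm$ bits each.
Then it makes at least $Q/(2C)$ oracle calls in the worst case.
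\end{corollary}

\begin{proof}
Otherwise it is a protocol with fewer than $Q/C$ messages and fewer than $2wnQ/C\le n^2/(CQ^5)$ bits.
Since $n\ge CQ^5$, this contradicts Theorem~\ref{thm:main}(i).
\end{proof}

The corollary covers, for instance, proximal points with arbitrary stepsizes, projections onto the range of $A$, and solutions of linear systems with $A^\top A+\alpha I$, all exchanged with $w$ bits per entry.

\section{Concluding Remarks}\label{sec:concl}

Under Assumption~\ref{ass} and in high dimension, one implicit AL subproblem, solved by steepest descent with a suitable penalty parameter, reaches an $\eps$-KKT point in the optimal order of exchanges.
Among methods that exchange finite-precision vectors, multiplier updates, quasi-Newton directions and stronger oracles for either term can gain only a constant factor in the worst case.
Transmitting the Jacobian does help.
For fixed small $\eps$, Proposition~\ref{prop:upper}(iii) and Theorem~\ref{thm:main}(i) show that $\Theta(n^2)$ bits are necessary and sufficient to go below $Q/C$ messages in tasks (a) and (b).

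We have not optimized the constants or the powers of $Q$ in the dimension and bit bounds.
A more substantial limitation is that the function \eqref{eq:g} couples all registers and has exponentially many pieces; we do not claim that its proximal mapping is cheap to evaluate.
It remains open whether the same number of products is needed for a fixed separable term, such as the indicator of the vanishing constraints used in the experiments of \cite{DM}.

\end{document}
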